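\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Law}{\mathscr{L}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\begin{frontmatter}

\title{On the stability of Langevin algorithms with dependent data:
a short proof without coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
R\'asonyi and Tikosi showed that stochastic gradient Langevin dynamics with
stationary data converges in total variation. We give a short, self-contained
proof that needs neither couplings nor small sets: it is enough to subtract a
small multiple of a wide uniform density from the density of the noise.
\end{abstract}

\end{frontmatter}

\section{Stochastic gradient Langevin dynamics}

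A common way of sampling from a density proportional to $e^{-U}$ on $\R^d$ is
to take small steps in the direction of $-\nabla U$ and to add independent
noise after each step. When the gradient is replaced by an estimate computed
from data, one obtains the \emph{stochastic gradient Langevin dynamics} (SGLD)
of Welling and Teh \cite{WT}. Its sampling error for dependent data is studied
in \cite{B,C}. With such data the iterates need not form a Markov chain, and it
is not obvious that their laws converge at all.

We now fix the setting. All random variables live on a probability space
$(\Omega,\mathcal{F},\PP)$, and $\Law(X)$ is the law of $X$. We write
$|\cdot|$ for Euclidean norms, $\|\cdot\|_1$ for the norm of $L^1(\R^d)$, and
$\|\mu-\nu\|_{TV}:=\sup_A|\mu(A)-\nu(A)|$. The probabilities on a measurable
space form a complete metric space under this distance. A sequence of random
vectors $(X_t)$ is \emph{tight} if $\sup_t\PP(|X_t|>R)\to0$ as $R\to\infty$.

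The data $(Y_t)_{t\in\mathbb{Z}}$ form a strictly stationary $\R^m$-valued
process. The noise $(\xi_t)_{t\geq1}$ is an i.i.d.\ sequence in $\R^d$,
independent of the data, with $\E\xi_1=0$, $\E|\xi_1|^2=\sigma^2<\infty$ and
with a Lebesgue density $f$ that is positive almost everywhere. Given a
measurable $H:\R^d\times\R^m\to\R^d$, a step size $\lambda>0$ and a point
$\theta_0\in\R^d$, the iterates are
\begin{equation}\label{sgld}
\theta^\lambda_0:=\theta_0,\qquad
\theta^\lambda_{t+1}:=\theta^\lambda_t-\lambda H(\theta^\lambda_t,Y_t)
+\sqrt{\lambda}\,\xi_{t+1},\quad t\in\mathbb{N}.
\end{equation}

R\'asonyi and Tikosi \cite{RT} proved that $\Law(\theta^\lambda_t)$ converges
in total variation, with no mixing or ergodicity hypothesis on the data. The
purpose of this note is to prove their theorem by a more elementary argument.

\section{Main results}

The three assumptions below are those of \cite{RT}.

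\begin{assumption}\label{a1}
For some $\Delta>0$ and some measurable $b:\R^m\to\R_+$,
\[
\langle H(\theta,y),\theta\rangle\geq\Delta|\theta|^2-b(y),
\qquad\theta\in\R^d,\ y\in\R^m.
\]
\end{assumption}

\begin{assumption}\label{a2}
For some $K_1,K_2,K_3>0$ and $\beta\geq1$,
\[
|H(\theta,y)|\leq K_1|\theta|+K_2|y|^\beta+K_3,
\qquad\theta\in\R^d,\ y\in\R^m.
\]
\end{assumption}

\begin{assumption}\label{a3}
Both $|Y_0|^{2\beta}$ and $b(Y_0)$ are integrable.
\end{assumption}

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a3}, for every $0<\lambda<2\Delta/(3K_1^2)$
there is a probability $\mu_\lambda$ on $\R^d$ such that, for all
$\theta_0\in\R^d$,
\[
\|\Law(\theta^\lambda_t)-\mu_\lambda\|_{TV}\to0,\qquad t\to\infty.
\]
\end{theorem}

This contains Theorem 2.1 of \cite{RT}, for all the step sizes covered by the
proof given there. We ask slightly less of the noise: its coordinates may be
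dependent, and $f$ need not be bounded away from zero on compact sets, a
property on which that proof relies (see Section \ref{sec:ex}).

In \cite{RT}, a moment bound and a minorization on every ball are verified, and
convergence then follows from a theorem of Gerencs\'er and R\'asonyi
\cite[Theorem 3.10]{GR}. That theorem is proved by representing the transition
kernels by measurable random maps which are, with positive probability,
constant on small sets. These maps are composed backwards in time and the
probability that two trajectories coalesce is estimated. This is the simplest
earlier proof that we know of, and the method was recently used again in
\cite{R}. Truquet \cite{T} obtains convergence from drift and minorization
conditions by another route, combining a coupling in a frozen environment with
the ergodic theorem. Under different hypotheses, convergence rates are
available in \cite{LR,LRT}. Forr\'e \cite{F} avoids couplings and small sets,
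but treats homogeneous chains whose invariant law is given in advance.

Of the ingredients of \cite{RT,GR} we keep the moment bound. The minorization,
the random maps and the coupling are all replaced by one application of the
triangle inequality, see \eqref{key} below. The data are neither truncated nor
conditioned upon. The price is that our argument is specific to additive noise,
whereas \cite{GR,T} deal with general kernels.

\section{Additive noise in random environment}

Let $F:\R^d\times\R^m\to\R^d$ be any measurable function. Let
$(\zeta_t)_{t\geq1}$ be i.i.d.\ in $\R^d$, independent of the data, with a
density $g$ that is positive almost everywhere. Consider the recursion
\begin{equation}\label{rec}
X_{t+1}=F(X_t,Y_t)+\zeta_{t+1},\qquad t\in\mathbb{N}.
\end{equation}
The data sequence seen from time $t$ is $\bY_t:=(Y_{t+k})_{k\in\mathbb{Z}}$, a
random element of $\mathscr{Y}:=(\R^m)^{\mathbb{Z}}$. By stationarity, its law
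does not depend on $t$.

\begin{theorem}\label{general}
Let $(X_t)$ and $(X'_t)$ solve \eqref{rec} with deterministic, possibly equal,
initial values. If both sequences are tight, then $\Law(X_t,\bY_t)$ and
$\Law(X'_t,\bY_t)$ converge in total variation to a common limit.
\end{theorem}

The idea is to write
\[
g=(g-\alpha u)+\alpha u,
\]
where $u$ is the uniform density on a large cube and $\alpha$ is small. The
first part has $L^1$ norm $1-\alpha+o(\alpha)$, so it contracts distances. The
second part nearly erases the current position, since a bounded translation
hardly changes $u$.

Splitting off a part of the transition that forgets the past is Doeblin's idea,
see \cite[Chapter 16]{MT}. From \cite{GR} we borrow the strategy of following
the joint law of the state and the shifted data, and of combining tightness
with a one-step estimate. Indeed, \eqref{key} has the same shape as their
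recursion (14) for coupling probabilities. Almost invariant components of a
step distribution are a classical device for random walks on amenable groups,
see \cite{Ro,KV}.

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{general}]
Set
\[
D_{s,t}:=\|\Law(X_s,\bY_s)-\Law(X'_t,\bY_t)\|_{TV},\qquad
D:=\lim_{n\to\infty}\sup_{s,t\geq n}D_{s,t}\in[0,1].
\]
It suffices to show that $D=0$. By the triangle inequality, the two sequences
of laws are then Cauchy and have the same limit.

Let $Z_s:=F(X_s,Y_s)$. Fix a Borel set $A\subset\R^d\times\mathscr{Y}$ and put
\[
p_s(w):=\PP\big((Z_s+w,\bY_{s+1})\in A\big),\qquad w\in\R^d.
\]
Define $Z'_t$ and $p'_t$ from $X'$ in the same way. As $\zeta_{s+1}$ is
independent of $(Z_s,\bY_{s+1})$, and $\zeta_{t+1}$ of $(Z'_t,\bY_{t+1})$,
\begin{equation}\label{one}
\PP\big((X_{s+1},\bY_{s+1})\in A\big)-\PP\big((X'_{t+1},\bY_{t+1})\in A\big)
=\int g\,(p_s-p'_t).
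\end{equation}
The pairs $(Z_s+w,\bY_{s+1})$ and $(Z'_t+w,\bY_{t+1})$ are the images of
$(X_s,\bY_s)$ and $(X'_t,\bY_t)$ under the same measurable map
$(x,(y_k)_k)\mapsto(F(x,y_0)+w,(y_{k+1})_k)$. Hence
\begin{equation}\label{two}
|p_s(w)-p'_t(w)|\leq D_{s,t},\qquad w\in\R^d.
\end{equation}

Let $u$ be the uniform density on $[0,L]^d$. The uniform laws on this cube and
on its translate by $z$ are at total variation distance
\[
1-\prod_{i=1}^d\big(1-|z_i|/L\big)^+\leq
\delta_L(z):=\min\{1,\sqrt{d}\,|z|/L\}.
\]
Therefore
\[
\int u\,p_s=\E\int u(v-Z_s)\,\mathbf{1}_A(v,\bY_{s+1})\,dv
\]
is within $\E\delta_L(Z_s)$ of $\E\int u(v)\,\mathbf{1}_A(v,\bY_{s+1})\,dv$.
By stationarity, the latter number does not depend on $s$. Comparing
$\int u\,p'_t$ with the same number gives
\begin{equation}\label{three}
\Big|\int u\,(p_s-p'_t)\Big|\leq
\varepsilon_L:=\sup_n\E\delta_L(Z_n)+\sup_n\E\delta_L(Z'_n).
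\end{equation}
The sequence $Z_n=X_{n+1}-\zeta_{n+1}$ is tight, and
$\E\delta_L(Z_n)\leq\sqrt{d}\,R/L+\PP(|Z_n|>R)$ for every $R>0$. The same holds
for $Z'_n$, so $\varepsilon_L\to0$ as $L\to\infty$.

For $\alpha>0$, substitute $g=(g-\alpha u)+\alpha u$ in \eqref{one}. Estimate
the first part by \eqref{two} and the second by \eqref{three}, then take the
supremum over $A$. This yields
\begin{equation}\label{key}
D_{s+1,t+1}\leq\|g-\alpha u\|_1\,D_{s,t}+\alpha\varepsilon_L.
\end{equation}
Letting $s,t\to\infty$ we get $D\leq\|g-\alpha u\|_1D+\alpha\varepsilon_L$.
Since $\int g=1$, this reads
\[
D\int\frac{g-|g-\alpha u|}{\alpha}\leq\varepsilon_L.
\]
The integrand is at most $u$ in absolute value, and at each point where $g>0$
it equals $u$ for all small $\alpha$. By dominated convergence, the integral
tends to $1$ as $\alpha\to0$. Thus $D\leq\varepsilon_L$ for every $L$, and
$D=0$.
\end{proof}

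It remains to check tightness. This is the usual second moment computation,
which also appears in \cite{RT}.

\begin{lemma}\label{moment}
Under the hypotheses of Theorem \ref{main},
$\sup_t\E|\theta^\lambda_t|^2<\infty$ for every $\theta_0\in\R^d$.
\end{lemma}

\begin{proof}
Expanding the square and using Assumptions \ref{a1} and \ref{a2},
\begin{equation}\label{drift}
|\theta-\lambda H(\theta,y)|^2\leq\gamma|\theta|^2+K(y),
\end{equation}
where
\begin{align*}
\gamma&:=(1-2\lambda\Delta+3\lambda^2K_1^2)^+<1,\\
K(y)&:=2\lambda b(y)+3\lambda^2(K_2^2|y|^{2\beta}+K_3^2).
\end{align*}
By Assumption \ref{a3}, $c:=\E K(Y_0)+\lambda\sigma^2$ is finite. Since
$\xi_{t+1}$ is centred and independent of $(\theta^\lambda_t,Y_t)$, induction
shows that all the iterates are square integrable and that
$\E|\theta^\lambda_{t+1}|^2\leq\gamma\,\E|\theta^\lambda_t|^2+c$. Consequently,
$\E|\theta^\lambda_t|^2\leq|\theta_0|^2+c/(1-\gamma)$ for all $t$.
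\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Recursion \eqref{sgld} is \eqref{rec} with
$F(\theta,y)=\theta-\lambda H(\theta,y)$ and $\zeta_t=\sqrt{\lambda}\,\xi_t$.
By Lemma \ref{moment} and Markov's inequality, the iterates are tight for every
initial value. Apply Theorem \ref{general} to the iterates started from
$\theta_0$ and from $0$, and take first marginals.
\end{proof}

\section{Examples}\label{sec:ex}

The two examples below illustrate the scope of the argument and are not needed
for the proof.

\subsection{A noise for which minorization fails}

Let $d=m=1$, $H(\theta,y)=\theta-y$ and $\E Y_0^2<\infty$, which corresponds to
estimating the mean of the data. Assumptions \ref{a1}--\ref{a3} hold with
$\Delta=1/2$, $b(y)=y^2/2$ and $K_1=K_2=K_3=\beta=1$. Enumerate the rationals
as $q_1,q_2,\ldots$ and set
\[
h(w):=\sum_{k\geq1}2^{-k}|w-q_k|^{-1/2},\qquad
f(w):=C\,e^{-w^2-h(w)-h(-w)},
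\]
where $C$ is a normalizing constant. Being locally integrable, $h$ is finite
almost everywhere. So $f$ is an even, almost everywhere positive density with
finite variance, and Theorem \ref{main} applies for $\lambda<1/3$.

Suppose now that a measure $\nu$ satisfies
$\nu\leq\Law(\theta-\lambda H(\theta,y)+\sqrt{\lambda}\,\xi_1)$ for some $y$
and for all $\theta$ in a non-empty open interval $I$. Given $x\in\R$, choose
$\theta\in I$ such that $(x-(1-\lambda)\theta-\lambda y)/\sqrt{\lambda}$ is
rational. Since $f$ tends to $0$ at every rational point,
$\nu([x-r,x+r])=o(r)$ as $r\to0$. The distribution function of $\nu$ thus has
derivative zero everywhere, and $\nu=0$. The one-step minorization used in
\cite{RT,GR} therefore fails on every interval.

\subsection{Heavy tails}

Keep Assumptions \ref{a1} and \ref{a2} and the bound on $\lambda$. In place of
Assumption \ref{a3} and the moment conditions on the noise, suppose only that
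$|\xi_1|^p$, $|Y_0|^{\beta p}$ and $b(Y_0)^{p/2}$ are integrable for some
$0<p\leq1$. This allows Cauchy noise, for instance. By \eqref{drift} and the
subadditivity of $x\mapsto x^p$ and $x\mapsto x^{p/2}$,
\[
|\theta^\lambda_{t+1}|^p\leq\gamma^{p/2}|\theta^\lambda_t|^p+K(Y_t)^{p/2}
+\lambda^{p/2}|\xi_{t+1}|^p.
\]
Hence $\sup_t\E|\theta^\lambda_t|^p<\infty$, and Theorem \ref{general} again
gives the conclusion of Theorem \ref{main}.

\end{document}
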